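\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Before the Social Learning Barrier: Optimal Finite-Time Learning from Actions on Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized hypothesis selection in which each agent draws a private sample every round and sees only the guesses of its neighbors. On a finite network, the error probability of the slowest agent cannot decay faster than $e^{-Dt}$ in the long run, where $D$ is the smallest Kullback--Leibler divergence between two hypotheses. Huang, Strack and Tamuz left open what happens before the long run on large networks of bounded degree. We answer this question for cooperating agents, with sharp constants. An agent that beats the rate $D$ after a burn-in of $b$ rounds reveals only $O(b)$ nats in its lifetime. Conversely, a protocol in which agents communicate only after a disagreement collects this information. On every connected bounded-degree network of $n$ agents, a rate $\rho$ above all pairwise divergences can be sustained for $(1+o(1))nbD/\rho$ rounds and no longer, as $n,b\to\infty$. On $\Z^d$, the optimal error is $\exp(-(1+o(1))\,bD\,(2t)^d/d!)$. In particular, the infinite line admits every exponential rate and no superexponential one.
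\end{abstract}

\begin{IEEEkeywords}
social learning, decentralized hypothesis selection, error exponents, implicit communication, online learning
\end{IEEEkeywords}

\section{Introduction}

Identifying a hypothesis from samples spread over a network is a basic problem in decentralized learning. It is well understood when agents can exchange beliefs~\cite{srj,nou,ljs}. It is harder when they see only one another's predictions, because an agent can then send a message only by risking a mistake. In this setting the error probability decays at an exponential rate that stays bounded however many agents there are. Harel et al.~\cite{hmst} proved this for myopic agents on the complete network, and Huang, Strack and Tamuz~\cite{hst} for all equilibria on strongly connected networks. Brandl~\cite{brandl} extended it to all strategies, found the best population-independent bound $D$, and named it the \emph{social learning barrier}.

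These theorems fix the network and let time tend to infinity. They do not say when the barrier takes effect, and they do not cover infinite networks. Huang et al.~\cite[Sec.~4.1]{hst} leave open what happens in earlier periods when there are many agents with few neighbors each. Their examples are the line and the grid, and they compute the first ten periods for myopic agents on the line. They also ask what a planner who chooses the strategies could achieve. To our knowledge, the best attainable error in this regime was not known even up to the order of its logarithm.

\paragraph{Our Contribution.}
We determine what a planner can achieve before the barrier. Consider strategies whose error in round $t$ is at most $e^{-\rho(t-b)}$, where $b$ is a burn-in and $\rho$ exceeds all pairwise divergences.
\begin{itemize}
\item \textbf{Problem A (arbitrary networks).} The error of an agent in round $t\ge 2b$ is at least $\exp(-(bD+O(1))V)$, where $V$ is the number of agents within distance $t$. The constant does not depend on the network.
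\item \textbf{Problem B (bounded degree).} \texttt{VetoAudit} sustains the rate $\rho$ for $(1-o(1))nbD/\rho$ rounds on every connected network of $n$ agents. This is optimal, including the constant.
\item \textbf{Problem C (lines and grids).} \texttt{VetoAudit-Wave} matches the bound of Problem~A for all agents and all rounds after $O(b)$ simultaneously, up to a factor $1-o(1)$ in the exponent and in time.
\end{itemize}

The lower bound holds for all strategies, including equilibria. The protocols are cooperative, and we do not claim that they are equilibria. Section~\ref{sec:problem} sets up the problems, Section~\ref{sec:main} states the results, and Sections~\ref{sec:discussion} and~\ref{sec:related} compare them with benchmarks and earlier work. The remaining proofs are in the appendix.

\section{Problem Statements}\label{sec:problem}

\subsection{Single-Agent Hypothesis Selection}

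An unknown state $\theta$ lies in a set $\Theta$ of $K\ge2$ hypotheses. In each round $t=1,2,\dots$, the agent draws an independent signal from $\mu_\theta$ and plays an action $a_t\in\Theta$. It errs if $a_t\ne\theta$.

The laws $\mu_\theta$ are known, distinct and mutually absolutely continuous. We assume that $\log(d\mu_f/d\mu_g)$ has a finite second moment under $\mu_f$ for all $f,g\in\Theta$. This covers finite alphabets and Gaussian signals. Write
\[
D_{fg}=\KL(\mu_f\|\mu_g),\quad D=\min_{f\ne g}D_{fg},\quad \bar D=\max_{f\ne g}D_{fg}.
\]
For two states with symmetric binary signals, or Gaussian signals of equal variance, $D=\bar D$. The best exponential rate for a lone agent is the smallest pairwise Chernoff information, which is less than $D$~\cite{ct}.

\subsection{Multi-Agent Learning from Actions}

There are $n\le\infty$ agents, and agent $i$ has a finite set of neighbors. Given $\theta$, the signals $s^i_t\sim\mu_\theta$ are independent across agents and rounds. The action $a^i_t\in\Theta$ is a measurable function of $s^i_1,\dots,s^i_t$, the earlier actions of $i$ and its neighbors, and a random seed. The seed is independent of the state and the signals, and may be shared. A \emph{profile} specifies these functions for all agents and may depend on the network. There is no other communication.

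Let $\dist(i,j)$ be the length of the shortest chain from $i$ to $j$ in which each agent observes the next. For real $r\ge0$, put
\begin{gather*}
B(i,r)=\{j:\dist(i,j)\le r\},\\
V_i(r)=|B(i,r)|,\qquad v(r)=\min_iV_i(r).
\end{gather*}
A connected undirected network has $v(r)\ge\min\{n,r\}$. We measure errors by
\[
\eps^i_t=\max_{\theta}\PP_\theta(a^i_t\ne\theta),\qquad \eps_t=\sup_i\eps^i_t .
\]

For bounded log-likelihood ratios and $n<\infty$, every profile has $\liminf_t t^{-1}\log(1/\eps_t)\le D$~\cite[Thm.~1]{brandl}. Rates arbitrarily close to $D$ are attainable on large strongly connected networks~\cite[Thm.~2]{brandl}.

\subsection{Multi-Agent Learning before the Barrier}

If only one round were scored, agents could use all earlier rounds as free messages. A learning rate constrains every late round, and the following is its finite-time form.

\begin{definition}
Let $\rho>0$ and let $b\ge1$ be an integer. A profile is \emph{$(\rho,b)$-reliable up to $T\le\infty$} if $\eps_t\le e^{-\rho(t-b)}$ in all rounds $t\le T$.
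\end{definition}

Every profile whose asymptotic rate exceeds $\rho$ is $(\rho,b)$-reliable up to $\infty$ for some $b$. We ask three questions about reliable profiles with $\rho>D$.

\paragraph{Problem A: Arbitrary networks.}
How small can $\eps^i_t$ be in a given round?

\paragraph{Problem B: Bounded degree.}
On a connected undirected network of bounded degree, for how many rounds can the rate $\rho$ be sustained?

\paragraph{Problem C: Lines and grids.}
What is the exact error exponent in each round? We treat all \emph{$\Lambda$-regular} networks. These are the connected undirected networks with
\begin{equation}\label{eq:regular}
V_i(2r)\le\Lambda V_j(r)\quad\text{for all $i,j$ and all real $r>0$.}
\end{equation}
They include $\Z^d$, the grids $\{1,\dots,L\}^d$ and the corresponding tori, with $\Lambda$ depending only on $d$. Taking $r=1/2$ shows that their degrees are at most $\Lambda$.

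\section{Main Results}\label{sec:main}

\subsection{Problem A: Arbitrary Networks}

The actions that can influence $a^i_t$ form its \emph{cone history}
\[
H=\big(a^j_u:\ u\ge1,\ u+\dist(i,j)\le t\big).
\]
Let $\PP^H_\theta$ denote its law in state $\theta$. Each agent in the cone contributes a bounded amount of evidence, however many signals it has received.

\begin{lemma}\label{lem:leak}
Let $f\ne g$ and $\rho>D_{fg}$. There is a constant $C_0$, depending only on $\mu_f,\mu_g,\rho$, such that on every network, every profile that is $(\rho,b)$-reliable up to $t$ satisfies, for every $i$,
\[
\KL(\PP_g^H\|\PP_f^H)\le(bD_{gf}+C_0)\,V_i(t).
\]
\end{lemma}

The reason is as follows. In state $g$, a run of $u$ signals typical of $f$ has probability about $e^{-uD_{fg}}$. This exceeds the permitted error $e^{-\rho u}$, so the agent must keep playing $g$ after such a run. Its later actions are therefore only weak evidence against $f$.

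\begin{theorem}\label{thm:lower}
Let $f\ne g$ and $\rho>D_{fg}$. There is a constant $C$, depending only on $\mu_f,\mu_g,\rho$, such that on every network, every profile that is $(\rho,b)$-reliable up to a round $t\ge2b$ satisfies
\[
\eps^i_t\ge\exp\big(-(bD_{gf}+C)\,V_i(t)\big)\quad\text{for every }i.
\]
In particular, if $\rho>\bar D$, this holds with $D$ in place of $D_{gf}$.
\end{theorem}

\subsection{Problem B: Bounded Degree}

Our protocol gives each agent an \emph{opinion}, which is its default action. Time is divided into phases of geometrically growing length. In each phase the network is partitioned into connected cells, with radius proportional to the length of the phase.

An agent that sees a disagreement \emph{vetoes}: it plays something other than the opinion it has just shown. The veto spreads through its cell, and the cell then \emph{audits} its opinion by counting votes based on fresh signals. A cell that sees no disagreement sends no messages. Signaling by departing from an action that others can predict is a technique from cooperative bandits~\cite{changlu,wsc}.

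\paragraph{Votes.}
Fix $\delta\in(0,1/8]$. The \emph{vote} formed from signals $x_1,\dots,x_u$ is the state $g$ for which
\[
\sum_{r=1}^u\log\frac{d\mu_g}{d\mu_f}(x_r)\ge(1-\delta)Du\quad\text{for all }f\ne g .
\]
At most one state qualifies. If none does, the vote is blank.

\paragraph{Cells and tallies.}
Let all degrees be at most $\Delta$, where $\Delta\ge2$. For each integer $R\ge1$, Lemma~\ref{lem:cells} provides a partition $\mathcal Q_R$ into cells. Each cell has at least $v(R)$ members and a spanning tree of depth at most $2R$. It can run a \emph{tally} in $\kappa R$ rounds, where the integer $\kappa$ depends only on $K$ and $\Delta$. In a tally, the members use their actions as binary digits to count their votes and distribute the outcome.

\paragraph{Schedule.}
Let $\lambda=\kappa+5$, and let $w\ge0$, $M\ge2$ and $n_0\ge1$ be integers. Set $t_0=b$, $t_1=Mb$ and, for $k\ge1$,
\begin{equation}\label{eq:schedule}
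R_k=\Big\lfloor\frac{\delta t_k}{\lambda+w}\Big\rfloor,\qquad t_{k+1}=t_k+(\lambda+w)R_k .
\end{equation}
Phase $k$ consists of the rounds in $(t_k,t_{k+1}]$. The \emph{verdict} of a cell of $\mathcal Q_{R_k}$ is the state with the most votes when its members vote on their signals from $(t_{k-1},t_k]$. Ties are broken in a fixed order.

\texttt{VetoAudit} is Algorithm~\ref{alg} with $w=0$.

\begin{algorithm}[t]
\caption{\texttt{VetoAudit} ($w=0$), \texttt{VetoAudit-Wave} ($w>0$)}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE burn-in $b$; parameters $\delta,w,M,n_0$
\STATE \textbf{Start-up.} Play arbitrarily for $b'=b-\kappa n_0$ rounds and vote on these $b'$ signals. Each cell $Q\in\mathcal Q_{n_0}$ runs a tally in $(b',b]$.
\STATE If a state has at least $(1-\delta)|Q|$ votes, then $Q$ \emph{decides} on it, and it becomes the opinion of all members. Otherwise they are \emph{undecided} and take a fixed default opinion.
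\STATE All agents play their opinions in $(b,t_1]$.
\FOR{phases $k=1,2,\dots$, with cells $\mathcal Q_{R_k}$}
\STATE \textbf{Show} (one round). All play their opinions. An agent is \emph{alerted} for this phase if it is undecided or a neighbor shows a different opinion.
\STATE \textbf{Veto} ($4R_k$ rounds). Alerted agents play an action other than their opinion, and the rest play their opinion. An agent becomes alerted when a neighbor in its own cell departs from what it showed.
\STATE \textbf{Audit} ($(\kappa+1)R_k-1$ rounds). Alerted cells run a tally and learn their verdict. Outside a tally, agents play their opinions. At the end, members of alerted cells adopt the verdict and cease to be undecided.
\STATE \textbf{Wave} ($wR_k$ rounds). All play their current opinions. After each round, an agent that saw a neighbor play something other than what that neighbor showed adopts that action as its opinion, breaking ties in a fixed order.
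\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
Take a cell of seven consecutive agents on a line, with $\Theta=\{f,g\}$, whose outside neighbors show $g$. Suppose that the cell shows $(g,g,g,f,f,g,g)$. Agents $3$ to $6$ are alerted, so the first veto round is $(g,g,f,g,g,f,g)$. Agents $2$ and $7$ join next, then agent $1$, and the cell holds an audit. Had all seven shown $g$, they would have played $g$ throughout the veto and the audit.
\end{example}

After the burn-in, messages are sent only near an agent that is already wrong or undecided. The mistakes they cause are thus about as rare as the mistakes they repair.

\begin{theorem}\label{thm:general}
Fix $\eta\in(0,1)$, $\rho>0$ and $\Delta\ge2$. There are positive constants $c,M',n_0,b_0$, depending only on these and on the signal laws, with the following property. Let $b\ge b_0$, and let the network be connected and undirected, with degrees at most $\Delta$ and $n_0\le n\le\infty$. Then \texttt{VetoAudit}, with suitable parameters, is $(\rho,b)$-reliable up to $(1-\eta)nbD/\rho$, and
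\[
\eps_t\le\exp\big(-(1-\eta)\,bD\,v(ct)\big)\quad\text{for all }t\ge M'b .
\]
\end{theorem}

Theorem~\ref{thm:lower} gives $\eps_t\ge\exp(-(bD+C)v(t))$ when $\rho>\bar D$. So \texttt{VetoAudit} is optimal on every such network up to a constant slowdown. For the time at which the barrier takes effect, even the constant is optimal.

\begin{corollary}\label{cor:onset}
Fix $\rho>\bar D$ and $\Delta$. Let $T^\star$ be the last round up to which some profile is $(\rho,b)$-reliable. Uniformly over finite connected undirected networks with degrees at most $\Delta$,
\[
T^\star=(1+o(1))\,\frac{nbD}{\rho}\qquad\text{as }n,b\to\infty .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:general} gives the lower bound. If a profile is reliable up to a round $T\ge2b$, Theorem~\ref{thm:lower} gives $\rho(T-b)\le(bD+C)n$.
\end{proof}

If $D<\rho\le\bar D$, we can apply Theorem~\ref{thm:lower} to a pair with $D_{fg}=D$. The two bounds then differ by a factor of at most $\bar D/D+o(1)$. Hence $T^\star$ is of order $nb$ for every rate above the barrier.

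\subsection{Problem C: Lines and Grids}

The slowdown in Theorem~\ref{thm:general} comes from the time spent on audits. \texttt{VetoAudit-Wave} takes $w=\lceil\lambda/\delta\rceil$, so that waves fill all but a $\delta$ fraction of each phase.

An audit corrects the boundary of a region of wrong opinions. The wave then carries the correction inward by one edge per round. Unless a late audit fails, an error in round $t$ therefore requires that a whole ball of radius almost $t$ was wrong earlier. On a regular network, late audits fail far more rarely than that.

\begin{theorem}\label{thm:regular}
Fix $\eta\in(0,1)$, $\rho>0$ and $\Lambda\ge2$. There are constants $M',n_0,b_0$, depending only on these and on the signal laws, with the following property. Let $b\ge b_0$, and let the network be $\Lambda$-regular with $n_0\le n\le\infty$. Then \texttt{VetoAudit-Wave}, with suitable parameters, is $(\rho,b)$-reliable up to $(1-\eta)nbD/\rho$. Moreover, for every $i$ and all $t\ge M'b$,
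\[
\eps^i_t\le\exp\Big(-(1-\eta)\,bD\,V_i\big((1-\eta)t\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:lattice}
On $\Z^d$, fix $\rho>\bar D$. Let $\mathcal E_d(b)$ be the supremum of $\liminf_t t^{-d}\log(1/\eps_t)$ over profiles that are $(\rho,b)$-reliable up to $\infty$. Then
\[
\lim_{b\to\infty}\frac{\mathcal E_d(b)}{b}=\frac{2^d}{d!}\,D .
\]
Moreover, every profile on $\Z^d$, reliable or not, has $\liminf_t t^{-d}\log(1/\eps_t)<\infty$.
\end{corollary}

\begin{proof}
Since $V_i(t)\sim(2t)^d/d!$, the limit follows from Theorems~\ref{thm:lower} and~\ref{thm:regular}. If the last limit inferior were infinite, we would have $\eps_t\le e^{-\rho t}$ for all $t$ beyond some $b$. The profile would then be $(\rho,b)$-reliable, contradicting Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{The order of limits matters.} Consider binary signals that equal a binary state with probability $0.9$, as in~\cite{hst}. A lone agent learns at rate about $0.51$. On any finite line, the long-run rate is at most $D=0.8\log9\approx1.76$. On the infinite line, the optimal rate is asymptotic to $2bD\approx3.5\,b$, which is unbounded in $b$.

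\emph{Learning from actions costs one power of $t$.} If agents could forward signals, agent $i$ would hold $\sum_{r=0}^{t-1}V_i(r)$ of them in round $t$. Its error on $\Z^d$ would be $e^{-\Theta(t^{d+1})}$. With actions alone, the optimum is $e^{-\Theta(t^d)}$.

\emph{Late signals help although they are rarely used.} Pooling only the first $b$ signals would give each agent's contribution as $b$ times the Chernoff information. Our protocols obtain $bD$, which is four times larger for two Gaussians of equal variance. The gain comes from settling disagreements with fresh signals.

\section{Related Work}\label{sec:related}

\paragraph{Learning from repeated actions.}
The model and the bounded long-run rate are due to~\cite{hmst,hst}. The closest work is Brandl's~\cite{brandl}, which also allows arbitrary strategies. More recently, Liu~\cite{liu} determined the exact long-run rate of a fixed population with symmetric binary signals on the complete network. Rospuskova~\cite{rosp} also studies learning rates on the complete network.

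Our lower bound uses two ideas found in~\cite{brandl}: the product form of the set of signals consistent with a history, and a change of measure for the signals on which an agent leaves a consensus. That argument follows one history on which all agents are eventually correct at once. Such a history need not have positive probability on an infinite network. We instead bound the expected evidence from each agent separately.

\paragraph{Local error correction.}
With one signal per agent, Kanoria and Tamuz~\cite{kt} study doubly exponential convergence on regular trees, where balls grow exponentially. On lattices, erasing islands of errors from their boundaries goes back to Toom~\cite{toom} and is used for density classification in~\cite{bfmm}. Correction on growing scales, and bounds of the form $\PP(S\subseteq W)\le p^{|S|}$ for a set $W$ of faults, are familiar from reliable cellular automata~\cite{gacs}. Time-adaptive recovery of a replicated bit is studied in~\cite{kps}, where messages do not count as errors. We know of no earlier optimal error exponent for learning from actions on a lattice.

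\paragraph{Implicit signaling and deferred decisions.}
Chang and Lu~\cite{changlu} and Wang, Shih and Chang~\cite{wsc} let a player announce an elimination by leaving a common schedule. Our veto is a local version of this signal. The start-up step uses the fact that a test which may occasionally defer its decision can attain both Kullback--Leibler exponents at once~\cite{lj}.

\section{Conclusion}

Above the social learning barrier, each agent supplies a fixed amount of evidence, set by its burn-in. Cooperating agents on a bounded-degree network can collect nearly all of it, and on lines and grids they can do so as fast as information travels. The barrier takes effect when this supply runs out, after a number of rounds linear in the population.

\paragraph{Open problems.}
We do not know whether myopic or strategic Bayesian agents on the line or the grid beat the barrier. On networks of exponential growth, the slowdown in Theorem~\ref{thm:general} matters, and its best value is unknown. Finally, our constants are sharp for large $b$ and $\rho>\bar D$. The exact constants for fixed $b$, and for $D<\rho\le\bar D$, remain to be found.

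\appendices

\section{Important Lemmas}

Suppose that $m$ independent events each have probability at most $y$. For $x\in(0,1]$, a union bound over subsets gives
\begin{equation}\label{eq:binomial}
\PP(\text{at least $xm$ of them occur})\le(2y^x)^m .
\end{equation}

\begin{lemma}\label{lem:votes}
There is $\gamma>0$, depending only on $\delta$ and the signal laws, such that in state $\theta$ a vote formed from $u$ signals
\begin{enumerate}
\item equals a given state $f\ne\theta$ with probability at most $e^{-(1-\delta)Du}$;
\item is wrong or blank with probability at most $Ke^{-\gamma u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood ratio of $f$ to $\theta$ has mean one under $\theta$, so Markov's inequality gives the first claim.

For the second, let $\psi(z)=\E_\theta[(d\mu_f/d\mu_\theta)^z]$. This function is finite on $[0,1]$, with $\psi(0)=1$ and right derivative $-D_{\theta f}\le-D$ at zero. Hence $\psi(z)e^{z(1-\delta)D}<1$ for some $z>0$. The log-likelihood ratio of $\theta$ to $f$ falls below $(1-\delta)Du$ with probability at most $(\psi(z)e^{z(1-\delta)D})^u$. Now sum over $f\ne\theta$.
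\end{proof}

\begin{lemma}\label{lem:cells}
Let the network be connected and undirected, with degrees at most $\Delta$, where $\Delta\ge2$. For each integer $R\ge1$ there is a partition $\mathcal Q_R$ with the following properties.
\begin{enumerate}
\item Each cell $Q$ has a center $z$ with $B(z,R)\subseteq Q\subseteq B(z,2R)$, and a spanning tree of depth at most $2R$ rooted at $z$.
\item In $\kappa R$ rounds, where $\kappa=\kappa(K,\Delta)$, the center can learn the number of votes for each state and announce a state or a blank to all members. Only the actions of members of $Q$ are used.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a maximal set of centers at pairwise distances greater than $2R$. Assign each agent to its nearest center, breaking ties by a fixed order on the centers. Separation gives $B(z,R)\subseteq Q$, and maximality gives $Q\subseteq B(z,2R)$.

Suppose that $x$ is assigned to $z$ and that $y$ lies on a shortest path from $x$ to $z$. Any center that $y$ prefers to $z$ would also be preferred by $x$. So $y$ is assigned to $z$, and the spanning tree exists.

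Since $|Q|<\Delta^{2R+1}$, each count has at most $\ell=\lceil(2R+1)\log_2\Delta\rceil$ binary digits. Encode digits by two fixed actions, and fix the state whose votes are being counted. In step $2R-h+r$, each member at depth $h\ge1$ plays the $r$th least significant digit of the count in its subtree. This digit depends only on its own vote and on the first $r$ digits of its children, which have already been played. Thus all $K$ counts take at most $K(2R+\ell)$ rounds. The announcement takes at most $2R\lceil\log_2(K+1)\rceil$ more.
\end{proof}

Call a random set $W$ of agents \emph{$p$-sparse} if $\PP(S\subseteq W)\le p^{|S|}$ for every finite set $S$.

\begin{lemma}\label{lem:sparse}
\begin{enumerate}
\item The union of a $p$-sparse set and an independent $p'$-sparse set is $(p+p')$-sparse.
\item Mark the cells $Q$ of a partition independently, each with probability at most $q^{|Q|}$, where $q\le1$. Give each cell a zone $Z(Q)$ with $|Z(Q)|\le\Gamma|Q|$, and suppose that each agent lies in at most $\Gamma$ zones. Then the union of the zones of the marked cells is $\Gamma q^{1/\Gamma}$-sparse.
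\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, sum $p^{|S'|}(p')^{|S\setminus S'|}$ over $S'\subseteq S$.

For the second, there are at most $\Gamma^{|S|}$ ways to assign to each member of $S$ a cell whose zone contains it. The distinct cells in an assignment have total size at least $|S|/\Gamma$. They are therefore all marked with probability at most $q^{|S|/\Gamma}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:leak}}

\begin{proof}
\textbf{Factorization.}
Let $J=B(i,t-1)$, and put $t^j=t-\dist(i,j)$ for $j\in J$. Then $H$ records the actions of $j$ through round $t^j$. It also records every action that $j$ has seen when choosing them.

Let $\Xi$ consist of the seed and the first $b$ signals of each $j\in J$. Let $x^j=(s^j_{b+1},s^j_{b+2},\dots)$. In state $\theta$, the sequences $x^j$ are independent of each other and of $\Xi$, with law $\bm\mu_\theta=\mu_\theta^{\otimes\infty}$.

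Fix a value $(\xi,h)$ of $(\Xi,H)$. For $u\ge0$, let $A^j_u(\xi,h)$ be the set of sequences $x$ such that the strategy of $j$, given $\xi$, $x$ and the past actions in $h$, reproduces the actions of $j$ in $h$ through round $\min\{b+u,t^j\}$. This set depends only on the first $u$ coordinates of $x$. The sets decrease in $u$ and are eventually equal to a set $A^j(\xi,h)$.

Given $\Xi=\xi$, induction on the rounds shows that $H$ agrees with $h$ through round $b+u$ if and only if $x^j\in A^j_u(\xi,h)$ for all $j\in J$. Consequently,
\[
\PP_\theta(H=h\mid\Xi=\xi)=\prod_{j\in J}\bm\mu_\theta(A^j(\xi,h)).
\]
Also, given $\Xi$ and $H$ through round $b+u$, the law of $x^j$ is $\bm\mu_\theta(\cdot\mid A^j_u)$. From now on, the sets are evaluated at the realized $(\Xi,H)$. Data processing and the chain rule give
\begin{equation}\label{eq:chain}
\KL(\PP^H_g\|\PP^H_f)\le|J|\,bD_{gf}+\E_g\sum_{j\in J}\log\frac{\bm\mu_g(A^j)}{\bm\mu_f(A^j)} .
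\end{equation}
We bound one summand, and drop the index $j$ from $x^j$, $A^j_u$ and $A^j$.

\textbf{Constants.}
Fix $D_{fg}<\beta<\alpha<\rho$, and write $X_r=\log\frac{d\mu_f}{d\mu_g}(x_r)$. Under $\bm\mu_f$, the walk with steps $X_r-\beta$ has negative drift, so its supremum is finite almost surely. Choose an integer $u_0\ge1$ such that
\begin{gather}
\bm\mu_f\Big(\sup_{u}\sum_{r\le u}(X_r-\beta)>\beta u_0\Big)\le\frac18,\label{eq:u1}\\
\sum_{u>u_0}e^{-(\alpha-\beta)u}\le\frac18.\label{eq:u2}
\end{gather}

\textbf{The last unusual round.}
For $1\le u\le t^j-b$, let $\pi_u$ be the $\PP_g$-probability that $a^j_{b+u}\ne g$, given $\Xi$ and $H$ through round $b+u-1$. Reliability gives $\E_g\pi_u\le e^{-\rho u}$.

Call such a $u$ \emph{unusual} if $a^j_{b+u}\ne g$ or $\pi_u>e^{-\alpha u}$. Let $\sigma$ be the maximum of $u_0$ and all unusual $u$. Then $\sigma$ is a function of $(\Xi,H)$. By Markov's inequality,
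\begin{equation}\label{eq:tail}
\PP_g(\sigma\ge r)\le\sum_{u\ge r}2e^{-(\rho-\alpha)u}\qquad(r>u_0).
\end{equation}

Now fix $(\Xi,H)$ with $\bm\mu_g(A)>0$, which holds $\PP_g$-almost surely. This fixes $\sigma$ and the sets $A_u$. Put $y=\bm\mu_g(A_\sigma)$.

If $\sigma<u\le t^j-b$, the recorded action in round $b+u$ is $g$, so $\bm\mu_g(A_{u-1}\setminus A_u)=\pi_u\,\bm\mu_g(A_{u-1})$. For $u>t^j-b$, the difference $A_{u-1}\setminus A_u$ is empty. Therefore
\begin{equation}\label{eq:exit}
\bm\mu_g(A_{u-1}\setminus A_u)\le e^{-\alpha u}y\qquad(u>\sigma).
\end{equation}
Summing and using \eqref{eq:u2}, we get $\frac34y\le\bm\mu_g(A)\le y$.

\textbf{Changing the late signals.}
Let $\nu=\mu_g^{\otimes\sigma}\otimes\mu_f^{\otimes\infty}$, and let
\[
G=\Big\{x:\sum_{\sigma<r\le u}X_r\le\beta u\ \text{ for all }u>\sigma\Big\}.
\]
Under $\nu$, the events $G$ and $A_\sigma$ are independent, and $\nu(A_\sigma)=y$. Since $\sigma\ge u_0$, \eqref{eq:u1} gives $\nu(A_\sigma\setminus G)\le y/8$.

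On the first $u$ coordinates, the density of $\nu$ with respect to $\bm\mu_g$ is $\exp(\sum_{\sigma<r\le u}X_r)$. So \eqref{eq:exit} gives
\[
\nu\big(G\cap(A_{u-1}\setminus A_u)\big)\le e^{\beta u}e^{-\alpha u}y\qquad(u>\sigma).
\]
By \eqref{eq:u2}, these terms sum to at most $y/8$. Hence
\begin{equation}\label{eq:survive}
\nu(A_\sigma\setminus A)\le y/4 .
\end{equation}

\textbf{Changing the early signals.}
Let $Y=\sum_{r\le\sigma}|X_r|$, and let $m$ be its mean under $\bm\mu_g(\cdot\mid A)$. The event $A_\sigma\cap\{Y\le2m\}$ depends only on the first $\sigma$ coordinates, where $\nu$ and $\bm\mu_g$ agree. By Markov's inequality,
\begin{align*}
\nu(A_\sigma\cap\{Y\le2m\})&\ge\bm\mu_g(A\cap\{Y\le2m\})\\
&\ge\tfrac12\bm\mu_g(A)\ge\tfrac38y .
\end{align*}
With \eqref{eq:survive}, this gives $\nu(A\cap\{Y\le2m\})\ge y/8$. Since $d\bm\mu_f/d\nu=\exp(\sum_{r\le\sigma}X_r)\ge e^{-Y}$, we get $\bm\mu_f(A)\ge e^{-2m}y/8$. Thus
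\[
\log\frac{\bm\mu_g(A)}{\bm\mu_f(A)}\le\log8+2m .
\]

\textbf{Averaging.}
As a random variable, $m=\E_g[Y\mid\Xi,H]$. By Cauchy--Schwarz,
\begin{align*}
\E_gm&=\sum_{r\ge1}\E_g\big[|X_r|\,\mathbf 1\{\sigma\ge r\}\big]\\
&\le\sqrt{\E_gX_1^2}\,\sum_{r\ge1}\sqrt{\PP_g(\sigma\ge r)} .
\end{align*}
By \eqref{eq:tail}, this is at most a constant depending only on $\mu_f,\mu_g,\rho$. Substitute into \eqref{eq:chain} and use $|J|\le V_i(t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $x=\PP_f(a^i_t=g)$ and $y=\PP_g(a^i_t=g)$. Then $\eps^i_t\ge x$. Since $t\ge2b$, we have $y\ge1-e^{-\rho b}$, and so $1/y\le1+1/(\rho b)$.

The history $H$ contains $a^i_t$, so data processing gives $\KL(\PP^H_g\|\PP^H_f)\ge y\log(1/x)-\log2$. By Lemma~\ref{lem:leak} and $V_i(t)\ge1$,
\[
\log\frac1x\le\Big(1+\frac1{\rho b}\Big)(bD_{gf}+C_0+\log2)\,V_i(t).
\]
Take $C=C_0+\log2+(D_{gf}+C_0+\log2)/\rho$. If $\rho>\bar D$, every pair is allowed, and we choose one with $D_{gf}=D$.
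\end{proof}

\section{Lemmas for Algorithm~\ref{alg}}

This section serves both Theorems~\ref{thm:general} and~\ref{thm:regular}. Fix the true state $\theta$ and put $\delta=\eta/8$.
\begin{itemize}
\item For Theorem~\ref{thm:general}, take $w=0$ and $\Gamma=1$.
\item For Theorem~\ref{thm:regular}, take $\Delta=\lceil\Lambda\rceil$, $w=\lceil\lambda/\delta\rceil$ and $\Gamma=\Lambda^{\lceil\log_2(w+3)\rceil}$.
\end{itemize}
Choose an integer $M\ge2$ with $\gamma\delta M\ge8\Gamma D$. The remaining constants are chosen in the order $M'$, $n_0$, $b_0$. ``For large $b$'' means that $b_0$ is increased as needed.

For large $b$, every $R_k$ is at least one. Then \eqref{eq:schedule} gives, for $k\ge1$,
\begin{equation}\label{eq:lengths}
\frac{\delta t_k}2\le t_{k+1}-t_k\le\delta t_k,\qquad t_k-t_{k-1}\ge\frac{\delta t_k}4 .
\end{equation}
Any two members of a phase-$k$ cell are joined inside it by a path of length at most $4R_k$. After the veto, either all members are alerted or none is. So the audit is well defined.

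Call a phase-$k$ cell \emph{faulty} if its verdict is not $\theta$, whether or not it holds an audit. Let $F_k$ be the set of agents within distance $wR_k$ of a faulty phase-$k$ cell. Let $W_0$ be the union of the start-up cells that decide on a wrong state. For $k\ge1$, let $W_k$ be the set of agents whose opinion is wrong at the end of phase $k$.

\begin{lemma}\label{lem:quiet}
Let $s\in\{t_0,t_1,\dots\}$ and $t>s$. Suppose that after round $s$, every agent in $B(i,t-s)$ has opinion $\theta$ and is not undecided. Then $a^i_t=\theta$.
\end{lemma}

\begin{proof}
As long as such an agent has seen only $\theta$ in the rounds after $s$, it is not alerted, it keeps its opinion, and it plays $\theta$. By induction on $u\ge1$, all agents in $B(i,t-s-u+1)$ play $\theta$ in rounds $s+1,\dots,s+u$. Take $u=t-s$.
\end{proof}

\begin{lemma}\label{lem:erode}
\begin{enumerate}
\item For $k\ge1$, we have $W_k\subseteq W_{k-1}\cup F_k$.
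\item For $k\ge2$, if $x\in W_k$ and $B(x,wR_k)\cap F_k=\emptyset$, then $B(x,wR_k)\subseteq W_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an opinion \emph{new} if it was adopted during phase $k$, from a verdict or from a neighbor. We claim that an agent holding a wrong new opinion after $r$ wave rounds is within distance $r$ of a faulty cell. For $r=0$, the opinion is the verdict of its own cell. During the wave, an agent copies only a neighbor whose opinion differs from what it showed, and that opinion is new. The claim follows by induction. So outside $F_k$, every new opinion is correct.

An agent in $W_k\setminus F_k$ therefore adopted nothing in phase $k$, and was wrong at its start. It was not undecided, because undecided agents adopt a verdict. So it lies in $W_{k-1}$, which proves the first part.

For the second part, every opinion adopted in $B(x,wR_k)$ during the phase is correct. Suppose that some agent of this ball was correct at the start of the phase. Let $y_0$ be such an agent nearest to $x$, and let $y_0,\dots,y_\ell=x$ be a shortest path. If $\ell=0$, then $x$ stays correct, a contradiction.

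Otherwise $y_1,\dots,y_\ell$ all show wrong opinions. Agent $y_1$ disagrees with $y_0$, so it is alerted and adopts the verdict $\theta$. Inductively, in wave round $r<\ell$, agent $y_r$ plays $\theta$, which is not what it showed. Agent $y_{r+1}$ then adopts a new opinion, which must be $\theta$. Since $\ell\le wR_k$, agent $x$ ends the phase correct, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:wrong}
A phase-$k$ cell $Q$ is faulty with probability at most $q_k^{|Q|}$, where $q_k=2\sqrt K\,e^{-\gamma\delta t_k/8}$. For large $b$, every $W_k$ is $p$-sparse with $p=e^{-(1-3\delta)bD}$.
\end{lemma}

\begin{proof}
In a faulty cell, at least half of the votes are wrong or blank. Each vote uses at least $\delta t_k/4$ signals, by \eqref{eq:lengths}. Lemma~\ref{lem:votes} and \eqref{eq:binomial} give the first claim. For large $b$, all $q_k$ are at most one.

By the same two bounds, a start-up cell $Q$ decides wrongly with probability at most $p_0^{|Q|}$, where
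\[
p_0=2Ke^{-(1-\delta)^2Db'} .
\]
Lemma~\ref{lem:sparse} with $Z(Q)=Q$ shows that $W_0$ is $p_0$-sparse.

For $F_k$, let $Z(Q)$ be the $wR_k$-neighborhood of $Q$. If $w=0$, the hypotheses of Lemma~\ref{lem:sparse} hold with $\Gamma=1$.

In the regular case, \eqref{eq:regular} gives $V_x((w+3)R_k)\le\Gamma v(R_k)$ for all $x$. A zone lies within distance $(w+2)R_k$ of its center, so $|Z(Q)|\le\Gamma|Q|$. Consider the centers whose zones contain a given $x$. Their balls of radius $R_k$ are disjoint and lie in $B(x,(w+3)R_k)$, so there are at most $\Gamma$ of them.

In both cases, $F_k$ is $\Gamma q_k^{1/\Gamma}$-sparse. The sets $W_0,F_1,F_2,\dots$ depend on signals from disjoint time intervals, so they are independent. By Lemma~\ref{lem:erode}, $W_k\subseteq W_0\cup F_1\cup\dots\cup F_k$. Hence $W_k$ is sparse with parameter at most
\[
p_0+2\Gamma\sqrt K\sum_{u\ge Mb}e^{-\gamma\delta u/(8\Gamma)}=p_0+O(e^{-bD}),
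\]
by the choice of $M$. Since $(1-\delta)^2\ge1-2\delta$ and $b-b'$ is a constant, this is at most $p$ for large $b$.
\end{proof}

\begin{lemma}\label{lem:early}
For every $M'\ge2$ there is $n_0$ such that, for $n\ge n_0$ and large $b$, Algorithm~\ref{alg} is $(\rho,b)$-reliable up to $M'b$.
\end{lemma}

\begin{proof}
There is nothing to prove for $t\le b$. A start-up cell $Q$ has at least $v(n_0)\ge n_0$ members. It fails to decide on $\theta$ only if more than $\delta|Q|$ votes are wrong or blank. For large $b$, the probability of this is at most
\[
\big(2(Ke^{-\gamma b'})^\delta\big)^{|Q|}\le e^{-\gamma\delta bn_0/2}.
\]
For $b<t\le M'b$, Lemma~\ref{lem:quiet} with $s=b$ and a union bound give
\[
\eps_t\le\Delta^{M'b+1}e^{-\gamma\delta bn_0/2}.
\]
This is at most $e^{-\rho M'b}$ once $\gamma\delta n_0/2\ge\rho M'+(M'+1)\log\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

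\begin{proof}
Take $M'=2M$ and $c=\delta/(8\lambda)$, and take $n_0$ from Lemma~\ref{lem:early}.

\textbf{Error bound.}
Let $t\ge M'b$. Then $t>t_2$, so $t$ lies in a phase $k\ge2$. By \eqref{eq:lengths}, $t\le4t_{k-1}$, and hence $R_{k-1}\ge\delta t_{k-1}/(2\lambda)\ge ct$.

Each cell of phase $k-1$ is unanimous at the end of that phase. Indeed, an alerted cell adopts a common verdict. Any other cell is connected and has no disagreeing neighbors, and since $w=0$ its opinions do not change.

So $x\in W_{k-1}$ implies that the whole cell of $x$ lies in $W_{k-1}$. By Lemma~\ref{lem:wrong}, this has probability at most $p^{v(ct)}$. Lemma~\ref{lem:quiet} with $s=t_k$ now gives
\[
\PP_\theta(a^i_t\ne\theta)\le V_i(t)\,p^{v(ct)} .
\]
Since $v(ct)\ge\min\{n,ct\}$, we have
\[
\log V_i(t)\le\min\{n,\,2t\log\Delta\}\le\frac{2\log\Delta}{c}\,v(ct).
\]
For large $b$, the right side is at most $\delta bD\,v(ct)$. Therefore $\eps_t\le\exp(-(1-4\delta)bD\,v(ct))$, and $4\delta\le\eta$.

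\textbf{Reliability.}
Lemma~\ref{lem:early} covers $t\le M'b$. For $M'b\le t\le(1-\eta)nbD/\rho$, the exponent just obtained is at least
\[
(1-\eta)\,bD\min\{n,ct\}\ge\rho t,
\]
provided that $b\ge\rho/((1-\eta)cD)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regular}}

\begin{proof}
We will choose $M'\ge2M/\delta$. Let $t\ge M'b$ lie in phase $k$, and let $j$ be the first index with $t_j\ge\delta t$. Since $\delta t>t_1$, we have $j\ge2$. By \eqref{eq:lengths},
\[
t_j\le2\delta t,\qquad t_k\ge(1-\delta)t .
\]
In particular, $j<k$. Let $\mathcal B$ be the event that a faulty cell of one of the phases $j,\dots,k-1$ meets $B(i,2t)$.

\textbf{Late audits.}
Write $V=V_i(t)$. For $j\le\ell<k$, we have $R_\ell\ge\delta^2t/(2(\lambda+w))$. By \eqref{eq:regular}, every cell of these phases has at least $V/\Gamma'$ members, where $\Gamma'$ depends only on $\Lambda,\delta,\lambda,w$.

There are at most $t$ such phases. In each, at most $V_i(2t)\le\Lambda V$ cells meet $B(i,2t)$. For large $b$, Lemma~\ref{lem:wrong} gives
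\[
\PP_\theta(\mathcal B)\le t\Lambda V\big(2\sqrt K\,e^{-\gamma\delta^2t/8}\big)^{V/\Gamma'}\le e^{-c'tV},
\]
where $c'=\gamma\delta^2/(16\Gamma')$. The last step uses $t\Lambda V\le(e\Lambda t)^V$ and $t\ge b$.

Choose $M'=\max\{2M/\delta,\,D/c'\}$, and then take $n_0$ from Lemma~\ref{lem:early}. We obtain $\PP_\theta(\mathcal B)\le e^{-bDV}$.

\textbf{Tracing an error back.}
Suppose that $a^i_t\ne\theta$ and that $\mathcal B$ does not occur. By Lemma~\ref{lem:quiet}, there is $x\in W_{k-1}$ with $\dist(i,x)\le t-t_k\le\delta t$. Put
\[
r_\ell=\sum_{m=\ell}^{k-1}wR_m\le t_k-t_\ell\qquad(j\le\ell\le k).
\]
We show by downward induction that $B(x,r_\ell)\subseteq W_{\ell-1}$. For $\ell=k$, this is the choice of $x$.

Let $j\le\ell<k$ and $y\in B(x,r_{\ell+1})\subseteq W_\ell$. Then $\dist(i,y)\le t$ and $2wR_\ell\le2\delta t\le t$. So no faulty phase-$\ell$ cell is within distance $2wR_\ell$ of $y$, and $B(y,wR_\ell)$ misses $F_\ell$. Lemma~\ref{lem:erode} gives $B(y,wR_\ell)\subseteq W_{\ell-1}$. These balls cover $B(x,r_\ell)$, which completes the induction.

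Since $w/(\lambda+w)\ge1-\delta$, we have
\[
r_j\ge(1-\delta)(t_k-t_j)\ge(1-4\delta)t .
\]
It follows that $B(i,(1-5\delta)t)\subseteq W_{j-1}$.

\textbf{Error bound and reliability.}
By Lemma~\ref{lem:wrong},
\begin{align*}
\PP_\theta(a^i_t\ne\theta)&\le e^{-bDV_i(t)}+p^{V_i((1-5\delta)t)}\\
&\le2\exp\Big(-(1-3\delta)\,bD\,V_i\big((1-5\delta)t\big)\Big).
\end{align*}
As $\delta=\eta/8$, this gives the stated bound for large $b$.

Finally, $V_i((1-\eta)t)\ge\min\{n,(1-\eta)t\}$. Reliability up to $(1-\eta)nbD/\rho$ follows as in the proof of Theorem~\ref{thm:general}, with $1-\eta$ in place of $c$.
\end{proof}

\end{document}
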